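\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{P-Values of Generalized Goodness-of-Fit Tests\\ Beyond Equal Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the null distribution of the generalized goodness-of-fit (gGOF) statistics of $n$ correlated Gaussian inputs. Zhang and Wu calculated it under equal correlation and proposed approximations, without error bounds, for other structures. We give randomized calculations with guaranteed relative error for all $p$-values down to $e^{-L}$. For every gGOF statistic, the cost is polynomial in $n$ and $L$ under factor, banded and autoregressive correlations. When correlations decay like $|i-j|^{-\gamma}$, $\gamma>1$, it is a polynomial in $n$ times $\exp(L^{2/(2\gamma+1)+o(1)})$, whereas simulation needs $e^L$ samples. Under the randomized exponential time hypothesis the exponent $2/(2\gamma+1)$ is optimal, even for the Berk-Jones statistic. Under arbitrary correlation the $\phi$-divergence family splits at $s=1$: the statistics with $s>1$, including Higher Criticism, admit a polynomial-time calculation, and under the same hypothesis those with $s\le1$ do not. Exact calculation for the gGOF family is NP-hard already for $2\times2$ correlation blocks.
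\end{abstract}

\section{Introduction}

Many tests for rare and weak signals compare ordered input $p$-values $P_{(1)}\le\dots\le P_{(n)}$ with a boundary. Examples are the Higher Criticism (HC) \citep{DJ}, the Berk-Jones (BJ) test \citep{BJ} and the $\phi$-divergence tests \citep{JW}. They belong to the gGOF family $S=\max_{k\in\mathcal R}f(k/n,P_{(k)})$, where $f$ decreases in its second argument and $\mathcal R\subset\{1,\dots,n\}$. At a threshold $b$, inverting $f$ gives a boundary $u_1,\dots,u_n$, with $u_k=0$ outside $\mathcal R$, and the $p$-value of the test is
\begin{equation}\label{eq.p}
p=\PP(S\ge b)=\PP(P_{(k)}\le u_k\text{ for some }k).
\end{equation}
In genetic association studies the inputs are correlated and the significance levels are very small. It is therefore the relative error in $p$ that matters.

Theorem 1 of \citet{ZW} calculates (\ref{eq.p}) for Gaussian inputs with a common correlation $\rho\ge0$. Such inputs are independent and identically distributed given one factor, so the problem reduces to an integral of uniform boundary-crossing probabilities. Unequal correlations destroy this symmetry. For them, \citet{ZW} average or smooth the equal-correlation formula, while \citet{BML} and \citet{SL} match moments. These approximations were assessed by simulation.

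Rigorous results cover other parts of the problem. \citet{CWZW} show that, for the HC and some related tests with asymptotically independent tails, the independence approximation becomes valid as the level tends to zero. This does not give a prescribed accuracy at a given threshold. \citet{GGO} compute joint distributions of order statistics in graphical models, at a cost exponential in the number of order statistics involved, which is typically $n/2$ in (\ref{eq.p}). \citet{Huang} use hierarchical low-rank structure for Gaussian integrals over rectangles. The union sampler of \citet{KL} has bounded relative error for Gaussian maxima \citep{ABL,OMC}, that is, for $\mathcal R=\{1\}$. For the BJ statistic, even under first-order autoregressive correlation, we know of no earlier method with a guaranteed relative error and polynomial cost.

This paper extends the calculation of \citet{ZW} to unequal correlations and determines how far it can be extended. First, we treat every gGOF statistic in polynomial time when the off-diagonal blocks of the correlation matrix have bounded rank. Equal correlation is a case of rank one. Secondly, for polynomially decaying correlations we give a calculation whose cost is subpolynomial in $1/p$, with a matching conditional lower bound on its exponent. Thirdly, for arbitrary correlations we locate the division between the tractable and the intractable $\phi$-divergence statistics. Our calculations are randomized and have a prescribed relative error. We also show that exactness cannot be retained unless $\mathrm P=\mathrm{NP}$.

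The tools are known. Besides the union sampler and a counting recursion of the kind used by \citet{GGO}, we use the Markov realization of \citet{Akaike}, Gaussian smoothing of lattices \citep{MR}, hierarchical matrix approximation \citep{Hack}, and the inequality of \citet{Nelson}. \citet{KLR} also separate a low-rank part, treated on a grid, from a remainder of small norm, in their work on Ising models. Our lower bound uses a Gaussian embedding in the manner of \citet{FLM}; \citet{RR} used such embeddings to transfer hardness between norms.

Section~\ref{sec.model} sets up the model and the notion of accuracy. Section~\ref{sec.calc} gives the calculations and Section~\ref{sec.limits} the lower bounds. Section~\ref{sec.disc} discusses what remains open. All proofs are in the Appendix.

\section{Models of Correlation and Accuracy}\label{sec.model}

Under the null hypothesis the input statistics are $T\sim N(0,\Sigma)$, where $\Sigma$ is a known $n\times n$ correlation matrix and $n\ge2$. The input $p$-values are one-sided, $P_i=\bar\Phi(T_i)$, or two-sided, $P_i=2\bar\Phi(|T_i|)$. Let $N(u)=\#\{i:P_i\le u\}$, and regard
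\[
A_k=\{N(u_k)\ge k\},\qquad A=A_1\cup\dots\cup A_n
\]
as subsets of $\RR^n$. Then $p=\PP(T\in A)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order.

\begin{definition}
Let $0<\eps\le1/2$ and $L\ge2$. A random variable $\hat p$ is an $(\eps,L)$-estimate of $p$ if $|\hat p-p|\le\eps\max(p,e^{-L})$ with probability at least $3/4$.
\end{definition}

The median of repeated runs raises $3/4$ to any desired confidence. Increasing $L$ in unit steps until the estimate exceeds $2e^{-L}$ then gives relative error $\eps$, and stops at $L=\log(1/p)+O(1)$. Direct simulation needs a number of samples of order $\eps^{-2}e^L$.

We consider two structures. The \emph{order} of a symmetric matrix $\Gamma$ is
\[
\max_{1\le k<n}\ \mathrm{rank}\,(\Gamma_{ij})_{i\le k<j}.
\]
This is the quasiseparable order of \citet{EG}. Equal correlation of either sign, block-diagonal equal correlation, and $\Sigma_{ij}=\rho^{|i-j|}$ have order at most one. A model with $w$ factors and arbitrary loadings has order at most $w$, as does a matrix of bandwidth $w$. By block inversion, $\Sigma$ and $\Sigma^{-1}$ have the same order. Hence autoregressive models are covered, and the innovated transformation used by \citet{ZW} preserves the order.

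The second structure allows $r\le n$ common factors and a polynomially decaying remainder:
\begin{equation}\label{eq.decay}
\Sigma=FF'+\Psi,\qquad F\in\RR^{n\times r},\qquad \Psi\succeq\lambda I,\qquad |\Psi_{ij}|\le M(1+|i-j|)^{-\gamma}.
\end{equation}
Here $\lambda>0$ and $F$ is given. For $r=0$ and $\gamma>1$, the decay condition is assumption (C) of \citet{ZW}. No Toeplitz structure is required.

The cost of a calculation counts arithmetic operations, uniform random draws, and evaluations of elementary functions, $\Phi$ and $\Phi^{-1}$. A singular value decomposition costs $O(n^3)$. The lower bounds concern running time on rational inputs; finite precision is discussed after the proof of Theorem~\ref{thm.main}.

\section{P-value Calculations under Unequal Correlations}\label{sec.calc}

In this section we first treat the whole gGOF family. We then show that the HC type statistics need no condition on $\Sigma$.

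\subsection{The Whole gGOF Family}

\begin{theorem}\label{thm.main}
Consider any boundary $u_1,\dots,u_n\in[0,1]$, with one-sided or two-sided inputs. Let $\ell=L+\log(n/\eps)$. An $(\eps,L)$-estimate of $p$ can be calculated within the following costs.
\begin{enumerate}
\item If $\Sigma\succeq\lambda I$, $\lambda>0$, and $\Sigma$ has order at most $w$, the cost is
\[
n^4\eps^{-2}\,(Cn^2\ell^3/\lambda)^{w+1}.
\]
\item If $\Sigma$ satisfies (\ref{eq.decay}) with $\gamma>1$, the cost is
\[
n^{5+r/2}\eps^{-3}\exp\big(C\,L^{2/(2\gamma+1)}\log L\big).
\]
\item If $\Sigma$ is any nonsingular correlation matrix, with condition number $\kappa$, the cost is
\[
Cn^4\eps^{-2}\exp\Big(\frac{2\kappa-2}{2\kappa-1}\,L\Big).
\]
\end{enumerate}
The constant $C$ is absolute in parts 1 and 3, and depends only on $(\gamma,M,\lambda,r)$ in part 2.
\end{theorem}

The method splits $T$ into independent Gaussian parts $W+T^0$. The part $T^0$ is driven by a few factors and a low-dimensional Markov chain. Placing these on a grid replaces the law of $T^0$ by a measure $\nu$. One replicate consists of three steps.
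\begin{enumerate}
\item[(1)] Draw $W$. For each $k$, calculate $q_k=\nu(A_k-W)$ by a recursion along the chain. Put $q=\sum_kq_k$, and return $V=0$ if $q=0$.
\item[(2)] Choose $k$ with probability $q_k/q$. Draw $Y$ from $\nu$ conditioned on $A_k-W$.
\item[(3)] Return $V=q/\#\{j:W+Y\in A_j\}$.
\end{enumerate}
The estimate is the average of independent replicates.

Two features keep the cost low. First, the recursion handles one order statistic at a time, so it carries a single count. Secondly, the part of $\Sigma$ that the chain misses is simulated through $W$ and causes no bias. If this part is at most $\delta\Sigma$, it inflates our variance bound by at most $e^{2\delta L}$, whatever $n$ is. Under (\ref{eq.decay}), a chain of dimension $O(\delta^{-2/(2\gamma-1)})$ suffices. Balancing this dimension against $\delta L$ gives the exponent in part 2.

\subsection{The HC Type Statistics}

The $\phi$-divergence statistic with parameter $s$ uses $f(x,y)=\mathrm{sign}(x-y)\sqrt{2nD_s(x,y)}$, where
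\[
D_s(x,y)=\frac{1-x^sy^{1-s}-(1-x)^s(1-y)^{1-s}}{s(1-s)},
\]
extended by continuity to $s=0,1$. The values $s=2,1,0,-1$ give the HC, the BJ, the reverse BJ and the reverse HC.

\begin{theorem}\label{thm.hc}
Let $s>1$, $1\in\mathcal R$ and $b>0$. Let $\Sigma$ be any correlation matrix, possibly singular, and put $u_*=\max_ku_k$. Choose $i$ uniformly, draw $T$ conditionally on $P_i\le u_*$, and set $V=nu_*1_A(T)/N(u_*)$. Then
\[
\EE V=p\qquad\text{and}\qquad 0\le V\le n^{(2s-1)/(s-1)}\,p .
\]
Consequently, relative error $\eps$ is attained with probability at least $3/4$ at cost $O(n^{2+(2s-1)/(s-1)}\eps^{-2})$, uniformly in $\Sigma$ and $b$.
\end{theorem}

The estimator is that of \citet[Section 3]{OMC} for a subevent of a union. What we add is that for $s>1$ the entire boundary lies within a polynomial factor of $u_1$, at every threshold.

\section{Limits of P-value Calculations}\label{sec.limits}

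In this section we show that the exponent in Theorem~\ref{thm.main} and the condition $s>1$ in Theorem~\ref{thm.hc} are sharp. We then turn to exact calculation.

\subsection{The BJ Type Statistics}

The randomized exponential time hypothesis (ETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{cm})$; see \citet{IP}.

\begin{theorem}\label{thm.lower}
Assume the randomized ETH. Fix a rational $s\le1$, and fix $\gamma\ge1/2$ and $0<\alpha<2/(2\gamma+1)$. Consider the $\phi$-divergence statistic with parameter $s$, two-sided inputs, even $n$ and $\mathcal R=\{1,\dots,n/2\}$. No algorithm returns a $(1/2,L)$-estimate of $p$ from $(\Sigma,b,L)$ in time $\exp(L^\alpha)$ times a polynomial in $L$ and the input length. This holds even if $|\Sigma_{ij}|\le(1+|i-j|)^{-\gamma}$ and all eigenvalues of $\Sigma$ lie in $[1/2,3/2]$.
\end{theorem}

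Thus for every $\gamma>1$ the best exponent of $L$ is exactly $2/(2\gamma+1)$, both for the gGOF family and for the BJ alone. The case $\gamma=1/2$ shows that under arbitrary correlation the cost $e^L$ of simulation cannot be reduced to $\exp(L^\alpha)$ for any $\alpha<1$. This is in contrast with the HC, whose cost in Theorem~\ref{thm.hc} does not depend on $L$.

\subsection{Exact Calculation}

One might hope for a formula that, as under equal correlation, can be evaluated quickly to many digits. This fails already for matrices of order one.

\begin{theorem}\label{thm.exact}
Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm calculates (\ref{eq.p}) from $(\Sigma,u_1,\dots,u_n)$ within $2^{-d}$ in time polynomial in $d$ and the input length. This holds for one-sided inputs even if $\Sigma$ is block diagonal with $2\times2$ blocks and has its eigenvalues in $[1/2,3/2]$.
\end{theorem}

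\section{Discussion}\label{sec.disc}

The gGOF $p$-value can be calculated with a guaranteed relative error well beyond equal correlation. The cost is governed by the statistic and by the off-diagonal ranks of $\Sigma$, and under polynomial decay we have identified its optimal exponent.

Several limitations remain. First, the costs are worst-case bounds with large polynomial factors, and we have not studied the methods numerically. Secondly, for $1/2<\gamma\le1$ we prove the lower bound but no matching upper bound. Thirdly, the hard instances are not Toeplitz and have extremely small $p$-values, so they do not conflict with the reported accuracy of existing approximations at moderate levels. Finally, as in Theorem 1 of \citet{ZW}, we truncate by the ranks of the input $p$-values and not by their magnitudes.

\appendix
\section*{Appendix A: Proofs}

\subsection*{Proof of Theorem~\ref{thm.main}}

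We begin with three lemmas. They bound the effect of $W$, construct the chain, and control its dimension.

\begin{lemma}\label{lem.hyper}
Let $0\preceq\Sigma-\Sigma_0\preceq\delta\Sigma$ with $0\le\delta<1$. Let $W\sim N(0,\Sigma-\Sigma_0)$ and $T^0\sim N(0,\Sigma_0)$ be independent, and let $h(W)=\PP(W+T^0\in A\mid W)$. Then $\EE h(W)=p$ and $\EE h(W)^2\le p^{2/(1+\delta)}$.
\end{lemma}

\begin{proof}
The first claim is immediate. Write $T^0=W_1+W_2$, with independent Gaussian summands of covariances $\delta\Sigma-(\Sigma-\Sigma_0)$ and $(1-\delta)\Sigma$. By Jensen's inequality,
\[
\EE h(W)^2\le\EE\big[\PP(W+W_1+W_2\in A\mid W+W_1)^2\big].
\]
For independent standard Gaussian vectors $g,\tilde g$, the inequality of \citet{Nelson} states that $\EE[\varphi(\sqrt\delta g+\sqrt{1-\delta}\,\tilde g)\mid g]$ has $L^2$ norm at most the $L^{1+\delta}$ norm of $\varphi(g)$. Apply it to $\varphi(x)=1_A(\Sigma^{1/2}x)$.
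\end{proof}

\begin{lemma}\label{lem.chain}
Let $\Gamma\succeq0$ have order at most $w<n$ and diagonal entries at most one. Let $0<\tau<1$. At cost $O(n^4)$ one can construct a centered Gaussian Markov chain $x_1,\dots,x_n$ with $x_i\sim N(0,I_{w+1})$, and vectors $c_i$ with $|c_i|\le1$, such that
\[
\mathrm{Cov}(c_i'x_i,c_j'x_j)=\Gamma^\tau_{ij}:=(1-\tau)^{|i-j|}\Gamma_{ij},
\]
and the joint precision matrix of the chain is at most $(5/\tau)I$.
\end{lemma}

\begin{proof}
Represent $\Gamma$ as the Gram matrix of vectors $y_1,\dots,y_n$. Let $\Pi_i$ be the orthogonal projection on the span of $y_1,\dots,y_i$, and let $\mathcal X_i=\mathrm{span}\{\Pi_iy_j:j\ge i\}$. The projections with $j>i$ span a space whose dimension is the rank of $(\Gamma_{kj})_{k\le i<j}$. Hence $\dim\mathcal X_i\le w+1$. Also $y_i\in\mathcal X_i$ and $\Pi_i\mathcal X_{i+1}\subset\mathcal X_i$.

Choose orthonormal bases of these $n$ spaces, at cost $O(n^3)$ each. Let $c_i$ be the coordinates of $y_i$, and let $G_i'$ be the matrix of $\Pi_i:\mathcal X_{i+1}\to\mathcal X_i$. Pad both with zeros to dimension $w+1$. Then $|c_i|\le1$, $\|G_i\|\le1$, and $\Gamma_{ij}=c_j'G_{j-1}\cdots G_ic_i$ for $i<j$.

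Let $x_1\sim N(0,I)$ and $x_{i+1}=(1-\tau)G_ix_i+e_i$, where the $e_i$ are independent centered Gaussian vectors with covariance $I-(1-\tau)^2G_iG_i'\succeq\tau I$. The marginal laws and covariances are as claimed. The quadratic form of the precision matrix is at most
\[
|x_1|^2+\tau^{-1}\sum_{i<n}|x_{i+1}-(1-\tau)G_ix_i|^2\le\frac5\tau\sum_i|x_i|^2. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem.tiles}
Let $\Psi$ be symmetric with $|\Psi_{ij}|\le M(1+|i-j|)^{-\gamma}$, $\gamma>1$, and let $0<\eta<1$. At cost $O(n^4)$ one can find a symmetric $\tilde\Psi$ with the same diagonal such that $\|\Psi-\tilde\Psi\|\le\eta$, its order is at most $C\eta^{-2/(2\gamma-1)}$, and its bandwidth is at most $C\eta^{-C}$. Here $C=C(\gamma,M)$.
\end{lemma}

\begin{proof}
Put $b_0=\lceil\eta^{-2/(2\gamma-1)}\rceil$, $b_l=2^lb_0$ and $\eta_l=\eta/(8(l+1)^2)$ for $l\ge0$. Keep the entries with $|i-j|<b_0$. Let $E_l$ consist of the entries of $\Psi$ with $b_l\le j-i<2b_l$. Divide the indices into consecutive intervals of length $b_l$, the last possibly shorter. Then $E_l$ is supported on the first two block superdiagonals, and each block has Frobenius norm at most $Mb_l^{1-\gamma}$.

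In each block discard the singular values that are at most $\eta_l$. The remaining rank is at most $M^2b_l^{2-2\gamma}/\eta_l^2$. Let $\tilde\Psi$ be the sum of the kept band, the truncated blocks and their transposes. Blocks on one superdiagonal occupy disjoint rows and columns, so $\|\Psi-\tilde\Psi\|\le4\sum_l\eta_l\le\eta$.

A rectangle $\{(i,j):i\le k<j\}$ meets at most five blocks of each level. Since $\gamma>1$, the order is at most
\[
b_0+5M^2\sum_{l\ge0}b_l^{2-2\gamma}\eta_l^{-2}\le b_0+C\eta^{-2}b_0^{2-2\gamma}\le Cb_0 .
\]
Finally, level $l$ vanishes unless $Mb_l^{1-\gamma}>\eta_l$, which forces $2^l\le C\eta^{-2/(\gamma-1)}$. Its blocks lie within distance $3b_l$ of the diagonal. This bounds the bandwidth.
\end{proof}

We prove parts 1 and 2 together. Suppose $\Sigma=FF'+\Psi$, where $F$ has $r\le n$ columns and $\Psi\succeq\lambda I$. Suppose a symmetric $\tilde\Psi$ has the diagonal of $\Psi$, order at most $w<n$, bandwidth at most $R\ge1$, and $\|\Psi-\tilde\Psi\|\le\eta$, where $0<\eta\le\lambda/6$. We show that an $(\eps,L)$-estimate costs at most
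\begin{equation}\label{eq.master}
n^4\eps^{-2}\,(Cn\ell^2/\lambda)^{r/2}\,(CR^2\ell^2/\eta)^{w+1}\,e^{8\eta L/\lambda},
\end{equation}
with $C$ absolute.

\paragraph{The splitting.}
The matrix $\Gamma=\tilde\Psi-(\lambda-\eta)I$ satisfies the assumptions of Lemma~\ref{lem.chain}, and in particular $|\Gamma_{ij}|\le1$. Take $\tau=\eta/(2R^2)$. Bounding row sums gives $\|\Gamma-\Gamma^\tau\|\le2R^2\tau=\eta$. Put $\sigma^2=\lambda-3\eta\ge\lambda/2$ and
\[
T_i^0=(F\xi)_i+c_i'x_i+\sigma Z_i ,
\]
where $\xi\sim N(0,I_r)$, $Z\sim N(0,I_n)$ and the chain are independent. The covariance $\Sigma_0$ of $T^0$ satisfies
\[
\Sigma-\Sigma_0=(\Psi-\tilde\Psi)+(\Gamma-\Gamma^\tau)+2\eta I .
\]
This lies between $0$ and $4\eta I$. So Lemma~\ref{lem.hyper} applies with $\delta=4\eta/\lambda$.

\paragraph{The grid.}
Collect $v=(\xi,x_1,\dots,x_n)\in\RR^m$, where $m\le2n^2$, and write $T^0=Bv+\sigma Z$. Let $Q$ be the precision matrix of $v$. Since $|Bv|^2\le2n|\xi|^2+2\sum_i|x_i|^2$, we have
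\[
Q\preceq Q+B'B/\sigma^2\preceq K:=\mathrm{diag}(K_1,\dots,K_m),
\]
where $K_j=5n/\lambda$ for the coordinates of $\xi$ and $K_j=9/\tau$ for the others. Put
\[
\eps_0=\eps/10,\qquad \ell_0=\log(6m/\eps_0),\qquad h_j=(K_j\ell_0)^{-1/2},\qquad \mathcal G=\textstyle\prod_jh_j\mathbb Z .
\]
Let $\varphi$ be any Gaussian density on $\RR^m$, of any mean, with precision at most $K$. Its Fourier transform at the dual lattice point $(z_j/h_j)_j$, $z\in\mathbb Z^m$, has modulus at most $e^{-2\pi^2\ell_0|z|^2}$. Poisson summation gives
\begin{equation}\label{eq.poisson}
\Big|\,h_1\cdots h_m\sum_{v\in\mathcal G}\varphi(v)-1\Big|\le(1+3e^{-\ell_0})^m-1\le\eps_0 .
\end{equation}

Give $v\in\mathcal G$ the weight $\omega(v)$, equal to $h_1\cdots h_m$ times the $N(0,Q^{-1})$ density at $v$. The joint density of $(v,T^0)$ is the density of $T^0$ times a Gaussian density in $v$ with precision $Q+B'B/\sigma^2$. By (\ref{eq.poisson}), the density of the mixture $\sum_{v\in\mathcal G}\omega(v)N(Bv,\sigma^2I)$ is therefore within a factor $1\pm\eps_0$ of the density of $T^0$ at every point.

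Let $\nu$ be this mixture restricted to the terms with $\max_j|v_j|\le\bar v:=\sqrt{2(L+\ell_0)}$. Each $v_j$ has variance one under $N(0,Q^{-1})$. Multiplying that density by $e^{\pm\bar vv_j-\bar v^2/2}$ thus only shifts its mean. By (\ref{eq.poisson}) and Markov's inequality, the discarded weight is at most $2m(1+\eps_0)e^{-\bar v^2/2}\le\eps_0e^{-L}$. Hence, for every Borel set $E$,
\begin{equation}\label{eq.nu}
(1-\eps_0)\PP(T^0\in E)-\eps_0e^{-L}\le\nu(E)\le(1+\eps_0)\PP(T^0\in E).
\end{equation}
Coordinate $j$ now takes at most $C\ell\sqrt{K_j}$ values.

\paragraph{The recursion.}
By the Markov property, $\omega(v)=\omega_1(\xi,x_1)\prod_{i\ge2}\omega_i(x_{i-1},x_i)$ with explicit positive factors. Fix $W$ and $k$. Let $\pi_i(\xi,x)$ be the probability that the $p$-value of $W_i+(F\xi)_i+c_i'x+\sigma Z_i$ is at most $u_k$. Define polynomials in $z$ by
\begin{align*}
g_1(\xi,x)&=\big(1-\pi_1(\xi,x)+\pi_1(\xi,x)z\big)\,\omega_1(\xi,x),\\
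g_i(\xi,x)&=\big(1-\pi_i(\xi,x)+\pi_i(\xi,x)z\big)\sum_yg_{i-1}(\xi,y)\,\omega_i(y,x),
\end{align*}
where $\xi,x,y$ range over the truncated grids. Then $q_k=\nu(A_k-W)$ is the sum of the coefficients of $z^k,\dots,z^n$ in $\sum_{\xi,x}g_n(\xi,x)$.

For step (2), draw $(\xi,x_n)$ and a count of at least $k$ in proportion to these coefficients. Trace the recursion backwards, at each stage choosing a summand in proportion to its value. This yields $v$ and the indicators of the events $P_i\le u_k$. Then draw each $Z_i$ conditionally on its indicator. There are $n$ values of $k$, $n$ stages and $n+1$ coefficients, so one replicate costs at most
\begin{equation}\label{eq.rep}
n^3(Cn\ell^2/\lambda)^{r/2}(C\ell^2/\tau)^{w+1}.
\end{equation}

\paragraph{The number of replicates.}
Given $W$ with $q>0$, the vector $Y$ has density $\#\{j:W+y\in A_j\}/q$ with respect to $\nu$. Hence $\EE(V\mid W)=\nu(A-W)$ and $V\le q\le n\,\nu(A-W)$. Both statements also hold when $q=0$. Put $\bar p=\max(p,e^{-L})$. By (\ref{eq.nu}) and Lemma~\ref{lem.hyper},
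\[
|\EE V-p|\le2\eps_0\bar p,\qquad
\EE V^2\le n(1+\eps_0)^2p^{2/(1+\delta)}\le2n\bar p^{\,2}e^{2\delta L/(1+\delta)} .
\]
By Chebyshev's inequality, the average of $\lceil Cn\eps^{-2}e^{2\delta L/(1+\delta)}\rceil$ replicates is an $(\eps,L)$-estimate. Together with (\ref{eq.rep}), this proves (\ref{eq.master}).

\paragraph{The three cases.}
For part 1, take $r=0$, $\tilde\Psi=\Sigma$, $R=n$ and $\eta=\lambda/(6L)$ in (\ref{eq.master}).

For part 2, put $a=2/(2\gamma+1)$ and $\eta=\lambda L^{a-1}/6$. Lemma~\ref{lem.tiles} gives $w\le CL^a$ and $R\le CL^C$, while $8\eta L/\lambda\le2L^a$. The power of $\ell$ in (\ref{eq.master}) is $d=r+2w+2\le CL^a$. With $y=\log(n/\eps)$,
\[
\ell^d\le(Ld)^d(1+y/d)^d\le(Ld)^d\,n/\eps .
\]
Substitution gives the stated cost.

For part 3, let $T^0=\sigma Z$, where $\sigma^2$ is the smallest eigenvalue of $\Sigma$, and let $\nu$ be its law. No grid is needed, and a replicate costs $O(n^3)$. Lemma~\ref{lem.hyper} applies with $\delta=1-1/\kappa$, for which $2\delta/(1+\delta)=(2\kappa-2)/(2\kappa-1)$. \qed

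\medskip
For rational inputs, finite precision adds only a polynomial factor. The truncated blocks in Lemma~\ref{lem.tiles}, applied with $\eta/2$, can be rounded in factored form without increasing their ranks. The subspaces in Lemma~\ref{lem.chain} can be found by exact rational elimination. The recursion involves only nonnegative terms, and an additive error of order $\eps e^{-L}$ is allowed, so polynomially many bits suffice in the remaining steps.

\subsection*{Proof of Theorem~\ref{thm.hc}}

The sampling law has density $N(u_*)/(nu_*)$ with respect to the null law, and $N(u_*)\ge1$ on $A$. Hence $\EE V=p$ and $V\le nu_*$. Also $p\ge\PP(P_1\le u_1)=u_1$. It remains to show that $u_1\ge y:=n^{-s/(s-1)}u_*$.

On $\{0<u\le x\}$, the function $D_s(x,u)$ increases in $x$, decreases in $u$, and tends to infinity as $u\to0$. So for $k\in\mathcal R$, the point $u_k\in(0,k/n)$ solves $D_s(k/n,u_k)=b^2/(2n)$. Choose $k$ with $u_k=u_*$. We have $y<1/n$ and
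\[
D_s(1/n,y)\ge\frac{n^{-s}y^{1-s}-1}{s(s-1)}=\frac{u_*^{1-s}-1}{s(s-1)}=D_s(1,u_*)\ge D_s(k/n,u_*)=\frac{b^2}{2n}.
\]
Thus $u_1\ge y$.

It follows that $\EE V^2\le n^{(2s-1)/(s-1)}p^2$, and Chebyshev's inequality gives the number of replicates. To generate one, draw $\tilde T\sim N(0,\Sigma)$ and an independent $t$ from the law of $T_i$ given $P_i\le u_*$. Then set $T_j=\tilde T_j+\Sigma_{ji}(t-\tilde T_i)$. This costs $O(n^2)$ after one factorization of $\Sigma$. \qed

\subsection*{Proof of Theorem~\ref{thm.lower}}

We use the following consequence of the quasi-linear PCP theorem \citep{Dinur}; see \citet[Section 6]{FLP}. There are constants $\Delta$ and $0<c_2<c_1$ such that, for any $c>0$, solving the following problem in time $\exp(m^{1-c})$ refutes the ETH. Given a graph with $m$ vertices and all degrees in $[1,\Delta]$, decide whether its maximum cut contains at least a fraction $c_1$, or at most a fraction $c_2$, of the edges. The reduction is deterministic, so it also applies to randomized algorithms and the randomized ETH.

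We encode the maximum cut in a dense correlation matrix with small entries. We first need a tail estimate.

\begin{lemma}\label{lem.laplace}
Let the eigenvalues of $\Sigma$ lie in $[1/2,3/2]$. Let $E\subset\RR^n$ be closed, nonempty and stable under moving coordinates away from zero. If $\mathcal I(E):=\min_{x\in E}x'\Sigma^{-1}x\ge n$, then
\[
\log\PP(T\in E)=-\mathcal I(E)/2+O(n\log\mathcal I(E)).
\]
\end{lemma}

\begin{proof}
Write $\mathcal I=\mathcal I(E)$. The upper bound follows from $\PP(\chi_n^2\ge\mathcal I)\le e^{-\mathcal I/2}(e\mathcal I/n)^{n/2}$. For the lower bound, $E$ contains a cube of side $\mathcal I^{-1/2}$ with a corner at a minimizer. On this cube, $x'\Sigma^{-1}x\le(\sqrt{\mathcal I}+\sqrt{2n/\mathcal I})^2=\mathcal I+O(n)$. Integrate the density over the cube.
\end{proof}

\begin{lemma}\label{lem.energy}
Let $\Sigma=I+J$ with $\|J\|\le1/2$. Let $E_{k,t}$ be the set of vectors with at least $k$ coordinates of modulus at least $t>0$. Put $\mu_k=\max\{z'Jz/k:z\in\{0,\pm1\}^n,\ |z|^2=k\}$. Then
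\[
\mathcal I(E_{k,t})=kt^2\big(1-\mu_k+O(\|J\|^{3/2})\big).
\]
\end{lemma}

\begin{proof}
We have $I-J\preceq\Sigma^{-1}\preceq I-J+2\|J\|^2I$. The points $tz$ give the upper bound. A minimizer $x$ satisfies
\[
kt^2\le|x|^2\le kt^2\,\frac{1+\|J\|}{1-\|J\|}\le kt^2(1+4\|J\|).
\]
Let $z$ carry the signs of $k$ coordinates with $|x_i|\ge t$. Then $x'z\ge kt$, so $|x-tz|^2\le|x|^2-kt^2\le4\|J\|kt^2$. Therefore
\[
x'Jx=t^2z'Jz+(x-tz)'J(x+tz)\le kt^2(\mu_k+6\|J\|^{3/2}).
\]
The lower bound follows from $x'\Sigma^{-1}x\ge|x|^2-x'Jx$.
\end{proof}

\paragraph{A dense encoding of the cut.}
Let $H$ be the signed edge-vertex incidence matrix of the graph, so that $\|H\|^2\le2\Delta$. Put $\theta=\max_{x\in[-1,1]^m}|Hx|$. By convexity the maximum is attained on $\{\pm1\}^m$, and $\theta^2$ is four times the maximum cut. In particular $\theta^2\ge m$. It suffices to estimate $\theta$ within a factor $1\pm2\beta$, for a small constant $\beta$ depending on $c_1,c_2$.

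Fix a large integer $D$, and let $m_1=Dm$ and $n=2(m+m_1)$. Let $U=GH$, where $G$ has $m_1$ rows and independent standard normal entries. All limits below are as $m\to\infty$, and implied constants may depend on $D$, $\Delta$, $\gamma$ and $s$.

Write $\|y\|_{(l)}$ for the sum of the $l$ largest $|y_j|$, and let $a_l=\EE\|g\|_{(l)}/l$ for $g\sim N(0,I_{m_1})$. The norm $\|\cdot\|_{(l)}$ is $\sqrt l$-Lipschitz, and $Ux$ has the law of $|Hx|g$. By Gaussian concentration, the inequality
\begin{equation}\label{eq.conc}
\big|\,\|Ux\|_{(l)}-la_l|Hx|\,\big|\le2\sqrt{lm}\,|Hx|
\end{equation}
fails with probability at most $2e^{-2m}$ for each $x$ and $l$. So with probability $1-o(1)$ it holds for all $x\in\{0,\pm1\}^m$ and $1\le l\le m_1$. With probability $1-o(1)$ we also have $\max|U_{ij}|\le\log n$ and $\|U\|=O(\sqrt m)$. We work on these events. Define
\[
\Lambda_0=\max_{x\in\{\pm1\}^m}\frac{\|Ux\|_{(m_1)}}{m+m_1},\qquad
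\Lambda_1=\max_{x\in\{0,\pm1\}^m,\ 1\le l\le m_1}\frac{\|Ux\|_{(l)}}{|x|^2+l}.
\]
We claim that, for $D$ large enough and then all large $m$,
\begin{equation}\label{eq.Lambda}
\Big|\frac{\Lambda_0}{\theta\sqrt{2/\pi}}-1\Big|\le\beta,\qquad
\Big|\frac{\Lambda_1}{\theta\sqrt{2\log D}}-1\Big|\le\beta .
\end{equation}
The first bound follows from (\ref{eq.conc}) and $a_{m_1}=\sqrt{2/\pi}$.

For a lower bound on $\Lambda_1$, take a maximum cut $x$ and $l=\lceil m\log D\rceil$. This gives $\Lambda_1\ge\theta(a_l-2)\,l/(m+l)$. Convergence of sample quantiles and Fatou's lemma give $\liminf_m a_l\ge\bar\Phi^{-1}(\log D/(2D))$. This quantile is asymptotic to $\sqrt{2\log D}$ as $D\to\infty$.

For an upper bound, Jensen's inequality gives $e^{ta_l}\le(2m_1/l)e^{t^2/2}$ for all $t>0$. Hence $a_l\le\sqrt{2\log(2m_1/l)}$. From $|Hx|\le\min(\theta,\sqrt{2\Delta}\,|x|)$ we get
\[
\frac{l|Hx|}{|x|^2+l}\le\min\big(\theta,\sqrt{\Delta l/2}\big),\qquad
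\frac{2\sqrt{lm}\,|Hx|}{|x|^2+l}\le\sqrt{2\Delta m}.
\]
For $l\ge2m/\Delta$, use the first term of the minimum. For smaller $l$, use the second term and the fact that $l\log(2m_1/l)$ increases on $(0,2m/\Delta]$ when $D\ge3$. Since $m\le\theta^2$, we obtain $\Lambda_1\le\theta(\sqrt{2\log(\Delta D)}+\sqrt{2\Delta})$. This proves (\ref{eq.Lambda}).

\paragraph{The correlation matrix.}
Put $\zeta=n^{-\gamma}/\log n$ and
\[
\Sigma=I+J,\qquad J=\zeta\begin{pmatrix}0&U'&0\\U&0&0\\0&0&0\end{pmatrix},
\]
with diagonal blocks of sizes $m$, $m_1$ and $n/2$. Then $|J_{ij}|\le n^{-\gamma}$. Also $\|J\|=O(\chi)$, where $\chi=\zeta\sqrt m\to0$ because $\gamma\ge1/2$. So $\Sigma$ belongs to the stated class for large $m$.

If the first two blocks of $z$ are $x$ and $y$, then $z'Jz=2\zeta y'Ux$. A bilinear form attains its maximum over a cube at a vertex, and nonzero entries in the third block only enlarge $|z|^2$. Therefore
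\begin{equation}\label{eq.mu}
\mu_{n/2}=2\zeta\Lambda_0,\qquad\max_{k\le n/2}\mu_k=2\zeta\Lambda_1 .
\end{equation}
Let $L_0=n(\log n)^2/\chi=O(m^{\gamma+1/2}\log^3m)$, so that $n\log n=o(L_0\chi)$. By Lemmas~\ref{lem.laplace} and~\ref{lem.energy}, whenever $kt^2/2=L_0+O(n\log n)$ we have, uniformly in $k$,
\begin{equation}\label{eq.tail}
\log\PP(T\in E_{k,t})=-L_0+L_0\mu_k+o(L_0\chi).
\end{equation}

\paragraph{The threshold for $s=1$.}
Choose a rational $b>0$ with $b^2/2=L_0+O(1)$. For $u\le k/n\le1/2$,
\[
nD_1(k/n,u)=k\log\frac{k}{nu}+(n-k)\log\frac{1-k/n}{1-u}=k\log\frac1u+O(n).
\]
So $k\log(1/u_k)=L_0+O(n)$ for all $k\le n/2$. Write $u_k=2\bar\Phi(t_k)$, so that $A_k=E_{k,t_k}$. Mills' ratio gives $\log(1/u_k)=t_k^2/2+O(\log n)$. Thus (\ref{eq.tail}) applies to each of these events. Since $p$ lies between $\max_k\PP(T\in A_k)$ and $n$ times this maximum, (\ref{eq.mu}) yields
\begin{equation}\label{eq.logp}
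\log p=-L_0+2\zeta L_0\big(\Lambda+o(\sqrt m)\big)
\end{equation}
with $\Lambda=\Lambda_1$.

\paragraph{The threshold for $s<1$.}
Now $D_s(x,0)$ is finite, and its derivative in $x$ is $(1-x)^{s-1}/(1-s)\ge1/(1-s)$. Moreover $D_s(1/2,u)=D_s(1/2,0)-O(u^c)$ for some $c>0$. Choose a rational $b$ for which $e^{-2L_0/n}\le u_{n/2}\le2e^{-2L_0/n}$. It needs only $O(L_0)$ bits, because $|\partial_uD_s(1/2,u)|$ is bounded away from zero near $u=0$.

Since $L_0/n\ge\log^2n$, for large $n$ and every $k<n/2$,
\[
\frac{b^2}{2n}=D_s(1/2,u_{n/2})>D_s(1/2,0)-\frac1{(1-s)n}\ge D_s(k/n,0).
\]
So only the index $n/2$ can reach $b$. Hence $A=E_{n/2,t}$ with $nt^2/4=L_0+O(n\log n)$. By (\ref{eq.mu}) and (\ref{eq.tail}), formula (\ref{eq.logp}) holds with $\Lambda=\Lambda_0$.

\paragraph{Conclusion.}
To obtain rational input, round the entries of $J$ towards zero with error at most $\zeta n^{-3}$. This preserves the bounds on $J$ and changes $\Lambda_0$ and $\Lambda_1$ by $o(1)$.

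Take $L=\lceil2L_0\rceil$. By (\ref{eq.logp}), $p\ge e^{-L}$, so a $(1/2,L)$-estimate determines $\log p$ within $\log2$. It therefore determines $\Lambda$ within $o(\sqrt m)$. By (\ref{eq.Lambda}), it determines $\theta$ within a factor $1\pm2\beta$. This solves the cut problem with probability at least $3/4-o(1)$. An algorithm as in the theorem would do so in time $\exp(m^{\alpha(\gamma+1/2)+o(1)})$. Since $\alpha(\gamma+1/2)<1$, this contradicts the randomized ETH. \qed

\subsection*{Proof of Theorem~\ref{thm.exact}}

Numerical matching with target sums is strongly NP-complete \citep[problem SP17]{GJ}. It asks whether two lists of $m$ positive integers can be matched so that the $m$ sums equal given targets $z_1,\dots,z_m$. Add a number exceeding twice every entry to the second list and to the targets. Any pairing that meets the new targets must then take one member from each list. So the following problem is NP-hard with unary input: given positive integers $y_1\le\dots\le y_{2m}$ and $z_1,\dots,z_m$ with $\sum y_k=\sum z_j$, can $\{1,\dots,2m\}$ be split into pairs $(a_j,b_j)$ with $y_{a_j}+y_{b_j}=z_j$?

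Let $Y$ be the largest of these integers. Put $n=2m$, $t=(mY)^3$, $v_k=e^{y_k/Y}$ and $u_k=\Phi(tv_k)$. Let block $j$ of $\Sigma$ have correlation $-\rho_j$, where $\rho_j=\zeta e^{-z_j/Y}$ and $\zeta=c/(mY^2)$ for a small absolute constant $c$. Since $P_i=\Phi(-T_i)$ and $-T$ has the law of $T$,
\[
1-p=\PP(T\in E),\qquad E=\{x:x_{(k)}\ge tv_k\text{ for all }k\},
\]
where $x_{(1)}\le\dots\le x_{(n)}$. The entries of $\Sigma^{-1}$ are nonnegative, so $\mathcal I(E)$ is attained at a permutation of $(tv_k)$. Minimizing over pairings,
\[
\frac{\mathcal I(E)}{t^2}=\min\sum_j\frac{v_{a_j}^2+v_{b_j}^2+2\rho_jv_{a_j}v_{b_j}}{1-\rho_j^2}
=\sum_kv_k^2+2\zeta\min\sum_je^{(y_{a_j}+y_{b_j}-z_j)/Y}+O(m\zeta^2).
\]
The exponents sum to zero and are at least $-1$, and $e^x\ge1+x+x^2/3$ for $x\ge-1$. Hence the last minimum equals $m$ if the pairing exists, and is at least $m+1/(3Y^2)$ otherwise.

For small $c$, the two ranges for $\mathcal I(E)$ are separated by at least $t^2\zeta/(3Y^2)=cm^5Y^2/3$. For all but finitely many instances, this dominates the error $O(m\log(mY))$ in Lemma~\ref{lem.laplace}. So the value of $1-p$ within a factor two decides the problem. The same lemma gives $1-p\ge e^{-Cmt^2}$, so an additive error $2^{-d}$ with $d=O(mt^2)$ suffices. Rounding $\rho_j$ and $u_k$ to polynomially many bits preserves the separation. \qed

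\end{document}
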